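# Which divergences can be polarized? Fundamental limits from the relative information spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** A polarizer has black-box access to a pair of distributions. It must produce a new pair that is far apart if the original pair lies in one class, and close if it lies in another. For arbitrary open classes of relative information spectra, we show that its cost is governed by one curve: the minimum mean-square error (MMSE) in estimating the hypothesis, as a function of the prior. The relevant separation between the curves is one-sided if the polarizer only sees samples, and two-sided if it can choose the sampler's seeds. For long seeds, the cost is at least a power of the inverse separation. It is at most quasi-polynomial in the inverse separation, and polynomial for convex classes, up to a factor quadratic in the seed length.

Two classifications follow. An $f$-divergence can be polarized from boundedly many samples at every pair of thresholds if and only if it is bounded and $f$ is operator convex. With chosen seeds, the cost is polynomial if and only if $f$ is holomorphic in a sector and satisfies a power-type bound there. For efficiently computable $f$, the same condition determines whether the associated gap problem has statistical zero-knowledge proofs relative to every oracle.

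**Keywords:** relative information spectrum; $f$-divergence; polarization lemma; less noisy channels; operator convexity; NP-divergence; statistical zero knowledge

**Mathematics Subject Classification:** 62B15, 68Q15, 94A17

## 1. Introduction

The relative information spectrum of a pair of distributions is the law of its loglikelihood ratio. Verdú [1] organizes binary statistical inference around it. It determines every $f$-divergence and the Neyman-Pearson tradeoff region, and it can be recovered from the Hellinger divergences. Those results concern exact values. This paper asks which differences between spectra can be *amplified* by someone who can sample the distributions but cannot evaluate their probabilities.

The question originates in cryptography. Sahai and Vadhan [2] showed that a normalized total variation distance promised to be above $\alpha$ or below $\beta$ can be driven towards 1 or 0 if $\beta<\alpha^2$. This *polarization lemma* underlies the theory of statistical zero knowledge (SZK). Holenstein and Renner [3] showed that the condition is necessary for oblivious polarizers, which output unprocessed samples, and Bouland et al. [4] bounded the efficiency of such polarizers. Berman et al. [5] polarized two more divergences, Jensen-Shannon and Vincze-Le Cam. Recently, total variation distance was polarized at all constant thresholds [6] and at inverse-logarithmic gaps [7], the latter by reduction to the entropy difference problem of [8]. Quantum polarization is treated in [7, 9].

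These results treat one divergence at a time. We give a general criterion, with a converse that allows adaptive calls, arbitrary classical processing, and unlimited computation. The paper consists of thirty items.

Section 2 sets up the model. Section 3 states the fundamental limit for general classes of spectra (Theorem 1) and the classification of $f$-divergences (Theorem 2).

Section 4 quantifies what the MMSE curve reveals about the spectrum. Section 5 constructs the polarizers, mostly from known ingredients.

Section 6 proves the converse, which is the core of the paper. To first order, and up to affine terms, the response of a polarizer to one likelihood ratio is a positive mixture of MMSE kernels if the polarizer only sees samples. With chosen seeds, the response remains bounded at *complex* likelihood ratios.

Section 7 proves the classification. Section 8 shows that the NP-divergence of [1], which measures the area of the tradeoff region, has a cost exponential in the inverse gap. The perimeter of the same region has polynomial cost.

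## 2. Preliminaries

**1.** Logarithms are natural, and $\bar\lambda=1-\lambda$ even for complex $\lambda$. For $a\in[0,\infty)^2$, let $|a|=a_0+a_1$. The $\ell_1$ distance is $|P-Q|$, and $\mathrm{TV}=\frac12|P-Q|$. Positive constants $c,C$ may change from line to line. They are absolute unless stated otherwise.

**2.** *Spectra.* For probability mass functions $(P_0,P_1)$, let
$$x=\log\frac{P_1(y)}{P_0(y)},\qquad \theta=\frac{e^x}{1+e^x}\in[0,1].$$
The *spectrum* $\mu$ of the pair is the law of $\theta$ under $\frac12(P_0+P_1)$. The laws of $\theta$ under $P_1$ and $P_0$ are $2\theta\mu$ and $2\bar\theta\mu$. Thus two pairs have the same spectrum exactly when they are equivalent in the sense of [1]. We freely regard functions and measures on $(0,1)$ as living on the $x$-axis.

Let $\mathscr S$ be the set of probability measures on $[0,1]$ with mean $\frac12$. It is convex, and compact in the Wasserstein distance $W$ of order 1. A measure $\sigma$ on $(0,1)$ with
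$$\int\theta\,d\sigma\le\tfrac12,\qquad\int\bar\theta\,d\sigma\le\tfrac12\tag{2.1}$$
can be completed to an element of $\mathscr S$ by adding atoms at 0 and 1. In particular, every signed measure on $(0,1)$ of norm at most $\frac12$ is the restriction of a difference of two spectra.

**3.** *$f$-divergences.* For convex $f:(0,\infty)\to\mathbb R$, let $D_f=\sum_yP_0\,f(P_1/P_0)$, with the usual conventions involving $f(0)=\lim_{t\downarrow0}f(t)$ and $f^\dagger(0)=\lim_{t\to\infty}f(t)/t$. The divergence is *bounded* if both limits are finite. In that case,
$$g(t)=f(0)+f^\dagger(0)t-f(t)$$
is concave and nondecreasing, with $g(0)=0$ and $g(t)/t\to0$. Moreover,
$$D_f(\mu)=f(0)+f^\dagger(0)-\int\varphi\,d\mu,\qquad \varphi(\theta)=2\bar\theta\,g(\theta/\bar\theta).\tag{2.2}$$
The function $\varphi$ is concave and continuous on $[0,1]$, and vanishes at both endpoints.

**4.** *The MMSE curve.* Let $F(a_0,a_1)=a_0a_1/(a_0+a_1)$, with $F(0,0)=0$. If $B\sim\mathrm{Bern}(\lambda)$ and $Y\sim P_B$, then
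$$\mathrm{mmse}_\mu(\lambda)=\mathbb E[\mathrm{Var}(B|Y)]=\int k_\lambda\,d\mu,\qquad k_\lambda(\theta)=2F(\bar\lambda\bar\theta,\lambda\theta).\tag{2.3}$$
The curve is 1-Lipschitz and lies between 0 and $\lambda\bar\lambda$. The kernel is 2-Lipschitz in each variable. Define
$$d_+(\mu,\nu)=\max_{0\le\lambda\le1}\big(\mathrm{mmse}_\nu-\mathrm{mmse}_\mu\big)(\lambda),\qquad d(\mu,\nu)=\max_{0\le\lambda\le1}\big|\mathrm{mmse}_\nu-\mathrm{mmse}_\mu\big|(\lambda).$$

We have $d_+(\mu,\nu)=0$ exactly when $\nu$ is *less noisy* than $\mu$ as a binary-input channel [10]. This is van Dijk's concavity criterion [11], since the second derivative of $I(B;Y)$ in $\lambda$ is $(\mathrm{mmse}-\lambda\bar\lambda)/(\lambda\bar\lambda)^2$.

**5.** *Programs.* An *$n$-bit sampler* is a pair $h=(h_0,h_1)$ of maps $\{0,1\}^n\to\{0,1\}^n$. Its distribution $P_b$ is the law of $h_b(s)$ for a uniform seed $s$.

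A *program* is a finite mixture of decision trees. It makes adaptive calls and then outputs a symbol. There are two kinds:

- A *sampling* program chooses $b$ and receives an independent draw from $P_b$.
- A *seeded* program chooses $(b,s)$ and receives $h_b(s)$.

A pair of programs $A=(A_0,A_1)$ is *far* on $h$ if their output laws have $\mathrm{TV}\ge\frac23$, and *close* if $\mathrm{TV}\le\frac13$.

**6.** *Costs.* Let $\mathcal Y,\mathcal N\subset\mathscr S$. A *polarizer* is a pair of programs that is far on every $n$-bit sampler with spectrum in $\mathcal Y$, and close on every one with spectrum in $\mathcal N$. Let $q_n^{\rm sam}$ and $q_n^{\rm seed}$ be the least positive numbers of calls that suffice with sampling and seeded programs, respectively.

An *adaptive procedure* of cost $q$ is a finite mixture of decision trees that asks at most $q$ questions. Each question is a pair of seeded programs making at most $q$ calls each. The answer is "far" or "close". It must be correct if the pair is far or close, and is otherwise arbitrary. The procedure must identify the class with probability at least $\frac23$ under every admissible assignment of answers to questions. Its least cost $q_n^{\rm ad}$ satisfies
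$$q_n^{\rm ad}\le q_n^{\rm seed}\le q_n^{\rm sam}.$$

**7.** We use the following standard results.

- *Composition* [2]. The thresholds $(\frac23,\frac13)$ improve to $(1-\eta,\eta)$ with $\operatorname{polylog}(1/\eta)$ independent runs. Running several pairs at indices that are uniform with a prescribed parity (the XOR construction) multiplies their TV distances. Their product has TV distance between the maximum and the sum.
- *Leftover hashing* [12]. Let $\mathsf g$ be a pairwise independent hash onto $L$ values, and let $U$ be independent and uniform on those values. If $\mathbb P[P_{T|Z}(T|Z)>p]\le\eta$, then $(Z,\mathsf g,\mathsf g(T))$ and $(Z,\mathsf g,U)$ have $\mathrm{TV}\le\eta+\frac12\sqrt{Lp}$.
- *Löwner's theorem* [13, Ch. V]. A nonnegative operator concave function on $(0,\infty)$ has the form $\int_{[0,1]}\frac{t}{\lambda t+\bar\lambda}\,\rho(d\lambda)$ for a finite positive measure $\rho$.

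**8.** For a pair of programs with output laws $A_0(z),A_1(z)$, put $F(A)=\sum_zF(A_0(z),A_1(z))$. Since
$$\nabla F(a)=(a_1^2,a_0^2)/|a|^2,\tag{2.4}$$
all nonnegative vectors $a,r$ satisfy
$$F(a)\le F(a+r)\le F(a)+|r|.\tag{2.5}$$
Hence altering runs of total probability $w$, summed over the two programs, changes $F(A)$ by at most $w$.

Also, $\mathrm{TV}^2\le1-2F(A)\le\mathrm{TV}$. Thus far pairs have $F(A)\le\frac5{18}$, and close pairs have $F(A)\ge\frac13$.

The *threshold oracle* assigns to each question an independent $\tau$, uniform on $(\frac5{18},\frac13)$, and answers "far" if $F(A)\le\tau$. Its answers are always admissible. We may assume that no question is repeated.

## 3. Main results

**9.** For nonempty $\mathcal Y,\mathcal N$, define the separations
$$\delta_+=\inf_{\mu\in\mathcal Y,\,\nu\in\mathcal N}d_+(\mu,\nu),\qquad\delta=\inf_{\mu\in\mathcal Y,\,\nu\in\mathcal N}d(\mu,\nu).$$
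Both lie in $[0,\frac14]$. We use the convention $1/0=\infty$.

**Theorem 1.** *Let $K(t)=Ct^{-4}$ if $\mathcal Y$ and $\mathcal N$ are both convex, and $K(t)=\exp(C\log^3(1/t))$ otherwise.*

*(a) For every $n$,*
$$q_n^{\rm sam}\le K(\delta_+),\qquad q_n^{\rm seed}\le n^2K(\delta),\qquad q_n^{\rm ad}\le C\delta^{-3}.\tag{3.1}$$

*(b) Suppose that $\mathcal Y$ and $\mathcal N$ contain the $W$-balls of radius $\eta\in(0,1]$ around $\mu$ and $\nu$, respectively. If $2^{n/4}\ge C/\eta$, then*
$$q_n^{\rm sam}\ge c\min\{d_+(\mu,\nu)^{-1},\,2^{n/4}\},\qquad q_n^{\rm ad}\ge c\min\{d(\mu,\nu)^{-c},\,2^{cn}\}.\tag{3.2}$$

**10.** For open classes, Theorem 1 gives
$$\liminf_nq_n^{\rm sam}\ge c/\delta_+,\qquad c\delta^{-c}\le\liminf_nq_n^{\rm ad}\le\sup_nq_n^{\rm ad}\le C\delta^{-3}.$$
By compactness, *open classes can be polarized from boundedly many samples if and only if no spectrum in the closure of $\mathcal N$ is less noisy than one in the closure of $\mathcal Y$.* For two single channels and unprocessed samples, the analogous statement is the positivity criterion for secrecy capacity [14].

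For example, the erasure pair with $\mathrm{TV}=\alpha^2$ is less noisy than the binary symmetric pair with $\mathrm{TV}=\alpha$. The barrier of [3] therefore applies to all sampling programs.

**11.** For $\beta\in\mathbb R$ and $\epsilon\in(0,1]$, consider the classes
$$\mathcal Y=\{D_f>\beta+\epsilon\},\qquad\mathcal N=\{D_f<\beta\}.$$
A cost is *polynomial* if, for some $k$, it is at most $(2n/\epsilon)^k$ for all $n,\beta,\epsilon$.

Call $f$ *sectorial* if it extends holomorphically to a sector $|\arg t|<\omega$, with $\omega>0$, on which
$$|f(t)-a-bt|\le C_f\big(|t|^\kappa+|t|^{1-\kappa}\big)\tag{3.3}$$
for some $a,b\in\mathbb R$ and $\kappa\in(0,\frac12]$.

**Theorem 2.** *Let $f:(0,\infty)\to\mathbb R$ be convex.*

*(a) $\sup_nq_n^{\rm sam}<\infty$ for all $\beta,\epsilon$ if and only if $D_f$ is bounded and $f$ is operator convex. Otherwise, some fixed thresholds require $2^{\Omega(n)}$ samples. If $f$ is operator convex and (3.3) holds for $t>0$, then $\operatorname{poly}(1/\epsilon)$ samples suffice.*

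*(b) The following are equivalent: $f$ is sectorial; $q_n^{\rm seed}$ is polynomial; $q_n^{\rm ad}$ is polynomial.*

It is known that operator convex $f$-divergences respect the less noisy order [15, 16]. The proof of (a) shows that no other bounded $f$-divergence does.

**12.** *Examples.*

- The Hellinger divergences of order in $(0,1)$, and the Jensen-Shannon and Vincze-Le Cam divergences, have operator convex generators satisfying (3.3). Polynomially many samples suffice.
- The generator $f(t)=\sqrt{1+t^2}$ gives half the perimeter of the Neyman-Pearson tradeoff region [17]. It is sectorial. It is not operator convex, because Löwner's formula would extend it holomorphically across $\pm i$. It has polynomial cost with seeds, but at some thresholds it needs exponentially many samples.
- Total variation distance, $E_\gamma$, and DeGroot statistical information have nonanalytic generators. None of their costs is polynomial.

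**13.** In the promise problem $\mathrm{Gap}_f$, the input consists of two sampling circuits, an integer $j$, and a positive integer $m$ in unary. One must distinguish $D_f>(j+1)/m$ from $D_f<j/m$.

A promise problem belongs to SZK exactly when it reduces in polynomial time to distinguishing far from close pairs of circuits [2]. This also holds relative to any oracle, with oracle gates allowed in the circuits.

**Corollary 1.** *Suppose that $f$ is convex and sectorial, and that $\varphi(i/m)$ can be computed to accuracy $1/m$ in time $\operatorname{poly}(m)$. Then $\mathrm{Gap}_f\in\mathrm{SZK}$ relative to every oracle. If $f$ is convex and not sectorial, then relative to some oracle $\mathrm{Gap}_f\notin\mathrm{BPP}^{\mathrm{SZK}}$.*

## 4. What the MMSE curve determines

**14.** Let $\mathsf m_\mu(dx)=\mu(dx)/\cosh(x/2)$ on $\mathbb R$, and let $M_\mu(t)=\int e^{itx}\,\mathsf m_\mu(dx)$. For a pair of mass functions,
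$$M_\mu(t)=\sum_yP_1^{1/2+it}P_0^{1/2-it}$$
is the Hellinger integral of complex order. Always $|M_\mu|\le1$.

**Lemma 1.** $\;|M_\mu(t)-M_\nu(t)|\le4\sqrt{d(\mu,\nu)}\;e^{\pi|t|}$.

*Proof.* With $\lambda/\bar\lambda=e^{-u}$, equation (2.3) reads
$$2\cosh(u/2)\,\mathrm{mmse}_\mu(\lambda)=\int\frac{\mathsf m_\mu(dx)}{2\cosh((x-u)/2)}.$$
The Fourier transform in $u$ of the right side is $\pi M_\mu(t)/\cosh\pi t$. The left sides for $\mu$ and $\nu$ differ by at most $\min\{2d\,e^{|u|/2},e^{-|u|/2}\}$. The integral of this bound is at most $8\sqrt{2d}<4\pi\sqrt d$. □

**15. Lemma 2.** *Let $0<\omega\le\pi/8$ and $0<\kappa\le1$. Suppose that $\psi$ is holomorphic near the strip $|\operatorname{Im}x|\le\omega$, satisfies $|\psi(x)|\le e^{-\kappa|\operatorname{Re}x|}$ there, and is set to zero at $\pm\infty$. Then*
$$\Big|\int\psi\,d(\mu-\nu)\Big|\le C\,d(\mu,\nu)^c,$$
*where $c,C$ depend only on $\omega,\kappa$.*

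*Proof.* For $\varepsilon>0$, put $\psi_\varepsilon=\psi/(1+\varepsilon\cosh x)$. On the real axis,
$$|\psi-\psi_\varepsilon|\le e^{-\kappa|x|}\min\{1,\varepsilon e^{|x|}\}\le\varepsilon^\kappa.$$

On the strip, $\operatorname{Re}\cosh x\ge\frac12\cosh\operatorname{Re}x$. Therefore $\Gamma=\psi_\varepsilon\cosh(x/2)$ is bounded by $C\varepsilon^{-1}e^{-|\operatorname{Re}x|/2}$. Shifting the contour gives $|\widehat\Gamma(t)|\le C\varepsilon^{-1}e^{-\omega|t|}$. Fourier inversion and Lemma 1 yield
$$\Big|\int\psi_\varepsilon\,d(\mu-\nu)\Big|\le\frac C\varepsilon\int e^{-\omega|t|}\min\{1,\sqrt d\,e^{\pi|t|}\}\,dt\le\frac C\varepsilon\,d^{\,\omega/(4\pi)}.$$
The last step uses $\min\{1,v\}\le v^{\omega/(2\pi)}$. Take $\varepsilon=d^{\,\omega/(8\pi)}$, or let $\varepsilon\downarrow0$ if $d=0$. □

**16. Lemma 3.** *For $0<\delta\le\frac14$, the set $\mathscr S$ can be partitioned into at most $\exp(C\log^3(1/\delta))$ sets of $d$-diameter at most $\delta/8$.*

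*Proof.* Since $\mathrm{mmse}\le\lambda\bar\lambda$, only $\lambda\in[\delta/8,1-\delta/8]$ matters. Cover this range by $O(\log(1/\delta))$ intervals $|\lambda-\lambda_0|\le r/2$, where $r=\frac12\min\{\lambda_0,\bar\lambda_0\}$.

On the complex disc $|\lambda-\lambda_0|\le r$, we have $|k_\lambda|\le\frac92k_{\lambda_0}$. Hence the Taylor coefficients of the curve in the variable $(\lambda-\lambda_0)/r$ are bounded by 2. On each interval, it suffices to specify $O(\log(1/\delta))$ coefficients with $O(\log(1/\delta))$ bits each. □

## 5. Achievability

**17.** The first step is the usual conversion of entropy into statistical distance, as in [3, 8].

**Lemma 4.** *Suppose that a program with at most two calls generates $(T,Z)$, and that $\operatorname{Var}\log P_{T|Z}(T|Z)\le\sigma^2$ for every sampler. Let $\gamma\in(0,1]$ and $a\in\mathbb R$. There is a pair of programs of the same kind, making $C(\sigma^2/\gamma^2+1/\gamma)$ calls, that is far if $H(T|Z)\le a-\gamma$ and close if $H(T|Z)\ge a+\gamma$.*

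*Proof.* We may assume $a>0$. Take $m$ independent copies, and hash onto $L\in[e^{ma},2e^{ma}]$ values. Output $(Z^m,\mathsf g,\mathsf g(T^m))$ or $(Z^m,\mathsf g,U)$.

Except with probability $4\sigma^2/(m\gamma^2)$, the conditional information of $T^m$ is within $m\gamma/2$ of its mean. In the first case, $T^m$ then belongs to a list, determined by $Z^m$, of size at most $e^{m(a-\gamma/2)}$. The probability that $U$ falls in the image of this list is at most $e^{-m\gamma/2}$. In the second case, leftover hashing gives $\mathrm{TV}\le4\sigma^2/(m\gamma^2)+e^{-m\gamma/4}$. □

**18.** The next construction combines the small-bias expansion of [5] with Okamoto's use of seeds to reverse an entropy [18].

**Lemma 5.** *Let $w_i$ be finitely many weights with $\sum_i|w_i|=1$, and let $0<\delta\le\frac14$. Put $\Phi=\sum_iw_i\,\mathrm{mmse}(\lambda_i)$. The classes $\mathcal Y=\{\Phi\le a\}$ and $\mathcal N=\{\Phi\ge a+\delta\}$ satisfy $q_n^{\rm seed}\le Cn^2\delta^{-4}$. If all $w_i\ge0$, then $q_n^{\rm sam}\le C\delta^{-3}$.*

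*Proof.* Draw $i$ with probability $|w_i|$. Draw $B\sim\mathrm{Bern}(\lambda_i)$, and then $V\in\{\pm1\}$ with $\mathbb E[V|B]=\sqrt\delta\,(B-\lambda_i)$. Let $Y=h_B(S)$ for an independent uniform seed $S$.

Given $i$, the sign $V$ is uniform. The variable $v=\mathbb E[V|Y]$ satisfies
$$|v|\le\sqrt\delta,\qquad \mathbb Ev^2=\delta\big(\lambda_i\bar\lambda_i-\mathrm{mmse}(\lambda_i)\big).$$
Consequently,
$$I_i:=I(V;Y)=\sum_{k\ge1}\frac{\mathbb Ev^{2k}}{2k(2k-1)}=\frac\delta2\big(\lambda_i\bar\lambda_i-\mathrm{mmse}(\lambda_i)\big)+r_i,\qquad0\le r_i\le\frac{\delta^2}{20}.$$

Choose $(T,Z)$ according to the sign of $w_i$.

- If $w_i>0$, take $T=V$ and $Z=(i,Y)$. The conditional entropy is $\log2-I_i$.
- If $w_i<0$, take $T=(B,S,Y')$ and $Z=(i,V,Y)$, where $Y'$ is an independent copy of $Y$ given $i$. The conditional entropy is $H(Y)+H(B,S|V)-H(Y|V)=I_i+H(B,S|V)$.

Thus $H(T|Z)$ equals a constant independent of $h$, plus $\delta\Phi/2$, up to an error $\delta^2/20$. Apply Lemma 4 with $\gamma=\delta^2/5$.

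Since $T$ takes $2^{O(n)}$ values, $\sigma^2\le Cn^2$. If all weights are nonnegative, no seed is needed and $P_{T|Z}=\frac12(1+Vv)$, so $\sigma^2\le4\delta$. □

**19.** *Proof of Theorem 1(a).* Let $t>0$ denote $\delta_+$ for sampling programs and $\delta$ otherwise. Take a grid of $O(1/t)$ priors with spacing at most $t/2$. For every $\mu\in\mathcal Y$ and $\nu\in\mathcal N$, the difference $\mathrm{mmse}_\nu-\mathrm{mmse}_\mu$ is at least $t/2$ at some grid point. When $t=\delta$, this holds for its absolute value.

*Convex classes.* The vectors of differences form a convex set. It is disjoint from the open convex set $\{\max_iv_i<t/2\}$, respectively $\{\max_i|v_i|<t/2\}$. A separating hyperplane gives $w$ with $\sum|w_i|=1$ and $w\cdot v\ge t/2$ for every difference vector $v$. In the first case, $w\ge0$. Apply Lemma 5.

*General classes.* By Lemma 3, choose at most $\exp(C\log^3(1/t))$ centers $\mu_k\in\mathcal Y$ that cover $\mathcal Y$ within $t/8$. For each center and grid point, Lemma 5 gives a pair that is far if $\mathrm{mmse}-\mathrm{mmse}_{\mu_k}\le t/8$ and close if this difference is at least $t/2$. In the seeded case, include also the pair for the opposite difference.

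On $\mathcal Y$, all pairs of some center are far. On $\mathcal N$, every center has a close pair. Amplify each pair until its error is less than a third of the reciprocal of the number of pairs. Combine the pairs of each center by XOR, and take the product over the centers.

*Adaptive procedures.* Use $O(\delta^{-2})$ questions from Lemma 5, each with $O(\delta^{-3})$ samples, to learn the curve within $\delta/8$ on the grid. This identifies the class. □

## 6. Converse

**20.** *Random samplers.* As in lower bounds for symmetric properties of distributions [19], we spread the spectrum over many labels. Put $R=2^{\lfloor n/2\rfloor}$. Given $\pi\in\mathscr S$, draw $\theta_1,\dots,\theta_R$ independently from $\pi$, and let $\hat\theta$ be their average.

A *trial* is a pair $(J,\xi)$ with label $J$ uniform on $\{1,\dots,R\}$ and bit $\xi\sim\mathrm{Bern}(\theta_J)$. Let $P_b^\theta$ be the law of $J$ given $\xi=b$. We use two samplers, defined arbitrarily if $\hat\theta\in\{0,1\}$.

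- The *rounded sampler* realizes each $P_b^\theta$ within $\ell_1$ distance $R2^{-n}$.
- The *table sampler* uses a table of trials indexed by $(b,s,i)$, $i\ge1$, which are independent given the $\theta_j$. It defines $h_b(s)$ as the label of the first trial in row $(b,s)$ whose bit is $b$.

**Lemma 6.** *For $\eta\in(0,1]$, except with probability $C2^{-n/4}/\eta$, we have $\hat\theta\in[\frac13,\frac23]$ and both samplers have spectra within $\eta$ of $\pi$.*

*Proof.* The first assertion fails with probability at most $9/R$.

If $\psi$ is 1-Lipschitz with $\psi(0)=0$, the function $a\mapsto\frac12|a|\,\psi(a_1/|a|)$ is 1-Lipschitz in each coordinate. Summed over the vectors $\frac2R(\bar\theta_j,\theta_j)$, it gives $\frac1R\sum_j\psi(\theta_j)$. Normalizing these vectors to $(P_0^\theta,P_1^\theta)$ costs $2|2\hat\theta-1|$ in $\ell_1$. The $W$-distance from either spectrum to $\pi$ is therefore at most
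$$W\Big(\frac1R\sum_j\delta_{\theta_j},\,\pi\Big)+2|2\hat\theta-1|+\sum_b|P_b-P_b^\theta|.$$
On the event $\hat\theta\in[\frac13,\frac23]$, the expectations of these terms are at most $R^{-1/2}$, $2R^{-1/2}$, and $2\sqrt{R2^{-n}}$. Apply Markov's inequality. □

A program can be simulated from trials by reading them until the requested bit appears. Its *$Q$-truncation* aborts, with a fixed output, if it needs more than $Q$ trials. When $\hat\theta\in[\frac13,\frac23]$, a program with $q$ calls aborts with average probability at most $3q/Q$.

**21.** The first response lemma concerns fresh trials.

**Lemma 7.** *Suppose that each program of a pair draws at most $Q$ fresh trials. Fix all parameters except $\theta_j=\theta$, and denote $F(A)$ by $\Psi(\theta)$. Then*
$$\int\Psi\,d(\nu-\mu)\le\frac{4Q}R\,d_+(\mu,\nu)+\frac{Q^2}{R^2}.$$

*Proof.* Runs that see label $j$ at least twice have total probability at most $Q^2/R^2$. By (2.5), discarding them lowers $\Psi$ by at most that amount.

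For an output $z$, the remaining vector of probabilities is $a+\theta u+\bar\theta v$. Here $a$ comes from runs that never see $j$. The vectors $u,v$ come from runs that see it once, with bit 1 or 0. None depends on $\theta$, and $\sum_z(|u|+|v|)\le4Q/R$.

Put $p=a+u$ and $r=a+v$. If either is zero, $F(\theta p+\bar\theta r)$ is affine in $\theta$. Otherwise, put $\Delta=p_1/|p|-r_1/|r|$ and $\lambda=|p|/(|p|+|r|)$. The law of total variance gives
$$F(\theta p+\bar\theta r)=\theta F(p)+\bar\theta F(r)+\tfrac12(|p|+|r|)\,\Delta^2\,k_\lambda(\theta).\tag{6.1}$$

The identity
$$|p|\Delta=(p_1-r_1)\frac{r_0}{|r|}-(p_0-r_0)\frac{r_1}{|r|}$$
shows that $|p||\Delta|\le|u|+|v|$. By symmetry, the same bound holds for $|r||\Delta|$. Since $|\Delta|\le1$, the coefficient of $k_\lambda$ in (6.1) lies in $[0,|u|+|v|]$. Affine functions integrate to zero against $\nu-\mu$. Summing over $z$ proves the claim. □

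**22.** *Proof of the first bound in (3.2).* Run a sampling polarizer with $q$ calls on the rounded sampler. Compare it with its truncation on fresh trials, taking $Q=1000q$. Outside the exceptional event of Lemma 6, their values of $F$ differ by at most $6q/Q+2qR2^{-n}$.

If $q\le c2^{n/4}$ and $2^{n/4}\ge C/\eta$, Item 8 shows that the expected value of $F$ for the truncation is larger under $\pi=\nu$ than under $\pi=\mu$ by at least $1/36$.

Now change the laws of the $\theta_j$ from $\mu$ to $\nu$ one at a time. Lemma 7 gives
$$\tfrac1{36}\le4Q\,d_+(\mu,\nu)+Q^2/R,$$
which proves the bound. □

**23.** With a fixed table, the output law is no longer approximately affine in $\theta_j$. The replacement for (6.1) is a bound for complex biases. Let
$$\Omega=\big\{\theta\in\mathbb C:\ |\operatorname{Im}\theta|\le\tfrac12\min\{\operatorname{Re}\theta,\operatorname{Re}\bar\theta\}\big\}.$$
This set is convex and contains $[0,1]$. It also contains the image of the strip $|\operatorname{Im}x|\le\pi/8$, on which $|\arg\theta|$ and $|\arg\bar\theta|$ are at most $\pi/8$.

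For finitely many independent $\mathrm{Bern}(\theta)$ bits $\xi_e$, an expectation $\mathbb E_\theta$ is a polynomial in $\theta$. It therefore makes sense for complex $\theta$.

**Lemma 8.** *Let $a=a^\circ+\sum_ev^{e,\xi_e}$, where all vectors lie in $[0,\infty)^2$. With $0/0=0$,*
$$\Big|\mathbb E_\theta\Big[\frac{a_b^2}{|a|^2}\Big]\Big|\le9,\qquad\theta\in\Omega,\quad b\in\{0,1\}.$$

*Proof.* Write $\theta=\alpha+i\gamma$. For each $e$, define a real law $(p_{e,0},p_{e,1})$ by starting from $\mathrm{Bern}(\alpha)$ and moving mass $|\gamma|$ to the bit $k$ with the smaller $|v^{e,k}|$. Let $\mathbb E^*$ denote expectation under the product of these laws.

For $t>0$, put $z_k=\exp(-t|v^{e,k}|)$. Then
$$|\bar\theta z_0+\theta z_1|\le\bar\alpha z_0+\alpha z_1+|\gamma||z_1-z_0|=p_{e,0}z_0+p_{e,1}z_1.\tag{6.2}$$
Moreover, $\theta\in\Omega$ implies
$$|\bar\theta|\le3p_{e,0},\qquad|\theta|\le3p_{e,1}.\tag{6.3}$$

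Expand the square in $a_b^2e^{-t|a|}$. Each term is a product of nonnegative functions of the individual bits, and all but at most two of these functions are $z_{\xi_e}$. Use (6.3) for the exceptional factors and (6.2) for the others. This gives
$$\big|\mathbb E_\theta[a_b^2e^{-t|a|}]\big|\le9\,\mathbb E^*[a_b^2e^{-t|a|}].$$
The law defining $\mathbb E^*$ does not depend on $t$. Integration against $t\,dt$ therefore bounds the required quantity by $9\,\mathbb E^*[a_b^2/|a|^2]\le9$. □

**24. Lemma 9.** *Suppose that each program of a pair reads at most $Q$ entries of a finite table of trials. Let $F(A)$ be computed from the output laws conditional on the table. Fix all parameters except $\theta_j=\theta$, and let $\Psi(\theta)$ be the average of $F(A)$ over the table. Then $\Psi$ has oscillation at most $2Q/R$, and*
$$\Big|\int\Psi\,d(\mu-\nu)\Big|\le\frac{CQ}R\,d(\mu,\nu)^c+\frac{Q^2}{R^2}.\tag{6.4}$$

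*Proof.* Each newly read entry has a uniform label, independent of the past. Runs that read label $j$ have average total probability at most $2Q/R$. This gives the oscillation bound by (2.5). Runs that read two such entries have average total probability at most $Q^2/R^2$. Discarding them accounts for the last term in (6.4).

Condition on all labels and on the bits whose labels differ from $j$. Let $E$ be the set of entries with label $j$. The remaining vector of probabilities of output $z$ has the form
$$a^\circ(z)+\sum_{e\in E}v^{e,\xi_e}(z).$$
Here $a^\circ$ accounts for runs that avoid $E$, and $v^{e,k}$ for runs that read only $e$ within $E$ and find bit $k$. These vectors do not depend on the bits in $E$.

For either program and either $k$, the mass contributed by $e$ is at most the probability that $e$ is the first entry of $E$ to be read. Hence
$$\Sigma=\sum_{z,e,k}|v^{e,k}(z)|\qquad\text{satisfies}\qquad\mathbb E\Sigma\le4Q/R.$$

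Consider the polynomial
$$G(\theta)=\sum_z\mathbb E_\theta F\Big(a^\circ+\sum_ev^{e,\xi_e}\Big).$$
Writing $u^e=a^\circ+\sum_{e'\ne e}v^{e',\xi_{e'}}$, we have
$$G'(\theta)=\sum_{z,e}\int_0^1(v^{e,1}-v^{e,0})\cdot\mathbb E_\theta\nabla F\big(u^e+rv^{e,1}+\bar rv^{e,0}\big)\,dr.$$
By (2.4) and Lemma 8, $|G'|\le9\Sigma$ on $\Omega$.

The function $G_0(\theta)=G(\theta)-\bar\theta G(0)-\theta G(1)$ vanishes at 0 and 1. On the strip $|\operatorname{Im}x|\le\pi/8$, it therefore satisfies
$$|G_0|\le18\Sigma\min\{|\theta|,|\bar\theta|\}\le18\Sigma\,e^{-|\operatorname{Re}x|}.$$
Since $G$ and $G_0$ have the same integral against $\mu-\nu$, Lemma 2 bounds that integral by $C\Sigma d^c$. Averaging over the conditioning proves (6.4). □

**25.** *Proof of the second bound in (3.2).* We handle adaptivity by revealing the frequently read entries, an idea of Impagliazzo and Rudich [20].

Let $d=d(\mu,\nu)$, and suppose that a procedure has cost $q<c_0\min\{d^{-c_0},2^{c_0n}\}$. Put
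$$\zeta=\frac1{10^4q},\qquad Q=C_1q^3,\qquad\ell=C_2q^6.$$
Choose the integer $C_1$ large, then the integer $C_2$ large, and finally $c_0$ small. The last choice makes $Qd^c/\zeta$ and $q^{20}/R$ as small as desired, where $c$ is the exponent in (6.4).

Draw a table with $\pi\in\{\mu,\nu\}$. For a question, let $F$ be its value on the table sampler, and $\widetilde F$ the value of its $Q$-truncation. We couple two runs of the procedure, using the same coins and thresholds.

- The *true run* uses the threshold oracle.
- The *simulated run* executes each truncated program of the current question $\ell$ times and reveals the entries read. Let $\mathcal V$ be its view so far, excluding the current threshold $\tau$. It answers "far" if $\widehat F=\mathbb E_\mu[\widetilde F\,|\,\mathcal V]\le\tau$. It stops if two revealed entries have the same label.

Until it stops, the simulated run sees uniform labels and fair bits, because both spectra have mean $\frac12$. *Its law is therefore the same under $\mu$ and $\nu$.* It remains to show that the two runs usually agree.

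*Bias.* Fix a view with distinct labels. It contains at most $Q'=2q\ell Q$ entries. Conditionally, the $\theta_j$ are independent, and those with unrevealed labels still have law $\pi$. Given the parameters, the unrevealed entries are independent trials.

Treat the revealed entries as constants in the programs, and change the conditional laws of the parameters one at a time. Use (6.4) for unrevealed labels and the oscillation bound for revealed ones. This gives
$$\big|\mathbb E_\pi[\widetilde F|\mathcal V]-\widehat F\big|\le CQd^c+\frac{Q^2+2QQ'}R\le\zeta.\tag{6.5}$$

*Variance.* Given the table, let $w_e$ be the sum of the probabilities that the two truncated programs read entry $e$. Changing that entry changes $\widetilde F$ by at most $w_e$. Apply the Efron-Stein inequality to the parameters and, conditionally on them, to the unrevealed entries:
$$\operatorname{Var}_\pi(\widetilde F|\mathcal V)\le\frac{4Q^2}R+\mathbb E_\pi\Big[\sum_{e\text{ unrevealed}}w_e^2\,\Big|\,\mathcal V\Big].$$
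Given the table and the question, entry $e$ escapes all $2\ell$ executions with probability at most $e^{-\ell w_e}$. Also, $\sum_ew_e\le2Q$. The last term therefore has expectation at most $2Q/\ell$.

*Exceptional events.* Consider the following events.

1. The conclusion of Lemma 6 fails. This has probability at most $C2^{-n/4}/\eta$.
2. The simulated run stops. This has probability at most $Q'^2/R$.
3. We have $\hat\theta\in[\frac13,\frac23]$, but some question in the true run has $|F-\widetilde F|>\zeta$. Given the parameters, the waiting times in the rows are independent of $h$, and hence of the true questions. Thus $\mathbb E|F-\widetilde F|\le6q/Q$ for each question, and the probability is at most $6q^2/(Q\zeta)$.
4. Some simulated question has $|\widetilde F-\mathbb E_\pi[\widetilde F|\mathcal V]|>\zeta$. This has probability at most $q\zeta^{-2}(4Q^2/R+2Q/\ell)$.
5. Some simulated question has $|\tau-\widehat F|\le3\zeta$. This has probability at most $108q\zeta$.

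Our choices make the sum of these probabilities less than $1/10$. Outside these events, (6.5) gives $|F-\widehat F|\le3\zeta<|\tau-\widehat F|$ at every common question. By induction, the runs coincide.

The simulated run must therefore declare $\mathcal Y$ with probability at least $\frac23-\frac1{10}$ under $\mu$, and at most $\frac13+\frac1{10}$ under $\nu$. This contradicts the equality of its two laws and completes the proof of Theorem 1. □

## 7. $f$-divergences

In this section, constants may depend on $f$.

**26. Lemma 10.** *Fix $b$ and a sampler $h$ in one class. Suppose that for every seed $s$, some change of $h_b(s)$ alone produces a sampler in the other class. Then $q_n^{\rm ad}\ge2^{n/2}/11$.*

*Proof.* Choose $s$ uniformly, and run the procedure on both samplers with the same coins and thresholds. Each question in the run on $h$ reads $(b,s)$ with average total probability at most $2q2^{-n}$. By Item 8, its answer changes with probability at most $36q2^{-n}$. Correctness requires $36q^22^{-n}\ge\frac13$. □

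If $D_f$ is unbounded, start with $h_0=h_1$ constant. Changing one suitable entry takes $D_f$ from $f(1)$ to $\infty$, so all three costs are exponential in $n$. Since (3.3) implies boundedness, we may assume from now on that $D_f$ is bounded. After scaling, we may also assume $0\le\varphi\le1$. The two classes are then open and convex.

**27.** *Proof of Theorem 2(a).* Suppose that $f$ is operator convex. Löwner's theorem applies to $g$. Its measure $\rho$ has no atoms at 0 or 1, because $g(0)=0$ and $g(t)/t\to0$. Thus
$$\int\varphi\,d\mu=\int\frac{\mathrm{mmse}_\mu(\lambda)}{\lambda\bar\lambda}\,\rho(d\lambda).$$
For $\mu\in\mathcal Y$ and $\nu\in\mathcal N$, this gives
$$\epsilon\le\int\min\Big\{1,\frac{d_+(\mu,\nu)}{\lambda\bar\lambda}\Big\}\,\rho(d\lambda).\tag{7.1}$$
Dominated convergence shows that $\delta_+>0$, so Theorem 1(a) applies.

Löwner's formula also gives $\rho\{\bar\lambda\le t\}\le2g(t)$ and $\rho\{\lambda\le t\}\le2t\,g(1/t)$. Under (3.3), split (7.1) according to whether $\min\{\lambda,\bar\lambda\}\le\sqrt{d_+}$. The result is $\epsilon\le Cd_+^{\kappa/2}$, so the cost is polynomial in $1/\epsilon$.

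Conversely, suppose that $f$ is not operator convex. Under (2.2), $k_\lambda$ corresponds to the operator concave function $g(t)=\lambda\bar\lambda t/(\lambda t+\bar\lambda)$. Operator concavity is preserved by positive combinations and pointwise limits. Hence $\varphi$ lies outside the closed convex cone generated by the $k_\lambda$ in $C_0(0,1)$.

The Hahn-Banach theorem gives a finite signed measure $\sigma$ with
$$\int\varphi\,d\sigma>0,\qquad\int k_\lambda\,d\sigma\le0\quad\text{for all }\lambda.$$
After scaling, Item 2 represents $\sigma$ as the restriction of $\nu-\mu$. Then $D_f(\mu)>D_f(\nu)$ and $d_+(\mu,\nu)=0$. For thresholds strictly between the two divergences, (3.2) gives $q_n^{\rm sam}\ge c2^{n/4}$ for all large $n$. □

**28.** *Proof of Theorem 2(b).* We have $\varphi=2g(e^x)/(1+e^x)$. Thus $f$ is sectorial exactly when $\varphi$ extends holomorphically to some strip around the $x$-axis, with a bound $Ce^{-c|\operatorname{Re}x|}$.

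In that case, Lemma 2 gives $\delta\ge c\epsilon^C$. By Theorem 1(a), $q_n^{\rm seed}$ is polynomial, and hence so is $q_n^{\rm ad}$.

Conversely, suppose that $q_n^{\rm ad}\le(2n/\epsilon)^k$ for all $n,\beta,\epsilon$.

*Step 1: Hölder continuity.* Let $h_0$ and $h_1$ be distinct constants. Changing one entry of either to the other constant lowers $D_f$ by $g(2^{-n})$ or by $2^{-n}g(2^n)$. Lemma 10 shows that both quantities are at most $Cn2^{-n/(2k)}$.

Since $g$ is monotone, $\varphi\le C\min\{\theta,\bar\theta\}^\kappa$ for some $\kappa\in(0,\frac12]$. Concavity then gives
$$|\varphi(\theta+r)-\varphi(\theta)|\le\max\{\varphi(r),\varphi(\bar r)\}\le Cr^\kappa.$$
Hence $D_f$ is $\kappa$-Hölder with respect to $W$.

*Step 2: Stability.* Suppose that $D_f(\mu)-D_f(\nu)=3\epsilon>0$, and put $\beta=D_f(\nu)+\epsilon$. The classes contain balls of radius $\eta=c\epsilon^{1/\kappa}$ around $\mu$ and $\nu$.

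Take $n=\lceil C\log(1/\epsilon)\rceil$, with $C$ so large that (3.2) applies and its term $c2^{cn}$ exceeds $(2n/\epsilon)^k$. We obtain $c\,d(\mu,\nu)^{-c}\le(2n/\epsilon)^k$. Consequently,
$$\Big|\int\varphi\,d(\mu-\nu)\Big|\le C\,d(\mu,\nu)^c\qquad\text{for all }\mu,\nu\in\mathscr S.\tag{7.2}$$

*Step 3: Holomorphy.* For real $u,t$, let $\sigma(dx)=e^{-(x-u)^2+itx}\,dx$. The kernels $k_\lambda$ are holomorphic on $|\operatorname{Im}x|\le\pi/8$, and bounded there uniformly in $\lambda$. Shifting the contour gives $|\int k_\lambda\,d\sigma|\le Ce^{-\pi|t|/8}$.

The real and imaginary parts of $\sigma/4$ have norm less than $\frac12$. By Item 2 and (7.2),
$$\Big|\int\varphi\,d\sigma\Big|\le Ce^{-c_1|t|}$$
for some $c_1>0$, uniformly in $u$. By Step 1, the same integral is at most $Ce^{-\kappa|u|}$. The geometric mean of the two bounds is $Ce^{-c_1|t|/2-\kappa|u|/2}$.

Fourier inversion now extends $\varphi(x)e^{-(x-u)^2}$ holomorphically to $|\operatorname{Im}x|<c_1/4$, with bound $Ce^{-\kappa|u|/2}$. The resulting extensions of $\varphi$ agree for different $u$. Taking $u=\operatorname{Re}x$ gives $|\varphi(x)|\le Ce^{-\kappa|\operatorname{Re}x|/2}$. Hence $f$ is sectorial. □

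**29.** *Proof of Corollary 1.* Let $f$ be sectorial. By Lemma 2 and Item 2, there is $L=\operatorname{poly}(m)$ such that every signed measure $\sigma$ on $(0,1)$ of norm at most 1 satisfies
$$\int\varphi\,d\sigma\le\frac1{8m}+L\max_i\Big|\int k_{\lambda_i}\,d\sigma\Big|.$$
Here the $\lambda_i$ form a grid of polynomial size, which suffices because the kernel is Lipschitz. By the minimax theorem, $\varphi$ is uniformly within $1/(8m)$ of some $\sum_iw_ik_{\lambda_i}$ with $\sum|w_i|\le L$.

These functions are Hölder with polynomial constants. A linear program on a grid of polynomial size therefore finds such weights, with error at most $1/(4m)$. Lemmas 4 and 5 then give a polarizer. With rounded probabilities and an efficient hash family, it consists of circuits constructible in polynomial time. It uses the input circuits only as black boxes, so the reduction relativizes.

Now let $f$ be non-sectorial, and enumerate the clocked probabilistic oracle machines. At each stage, reserve an unused part of the oracle for a sampler $h$, and give the machine circuits that evaluate $h$.

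The machine is then an adaptive procedure of cost $\operatorname{poly}(n,m)$, since reading a bit of $h$ takes one question. Every interval of length $\epsilon$ contains a grid interval with $m=\lceil2/\epsilon\rceil$. By Theorem 2(b), or Item 26 if $D_f$ is unbounded, the machine errs for some $n,m,j,h$ and some admissible answers. Fix this $h$ and the finitely many oracle entries that the machine and its questions can access. Then continue with the next machine. □

## 8. NP-divergence

**30.** The area of the Neyman-Pearson tradeoff region is half the NP-divergence [1] (see also [21]):
$$\mathsf A=\tfrac12|P_0\otimes P_1-P_1\otimes P_0|.$$
Let $\Xi$ be Cauchy with scale $\frac12$. Since $\min\{P_0,P_1\}=\sqrt{P_0P_1}\,e^{-|x|/2}$ and $e^{-|x|/2}=\mathbb Ee^{i\Xi x}$,
$$\mathrm{TV}=1-\mathbb EM_\mu(\Xi),\qquad\mathsf A=1-\mathbb E|M_\mu(\Xi)|^2.\tag{8.1}$$
The second formula defines a continuous functional on $\mathscr S$. It is not an $f$-divergence, but Theorem 1 still applies.

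**Theorem 3.** *Fix $\beta\in(0,1)$, and let $\mathcal Y=\{\mathsf A>\beta+\epsilon\}$ and $\mathcal N=\{\mathsf A<\beta\}$. For all sufficiently small $\epsilon$,*
$$\delta_+=0,\qquad e^{-C/\epsilon}\le\delta\le e^{-c/\epsilon},$$
*with constants depending on $\beta$. Thus $q_n^{\rm sam}\to\infty$, and $\log q_n^{\rm ad}=\Theta(1/\epsilon)$ for all $n\ge n_0(\beta,\epsilon)$.*

*Proof.* In (8.1), apply Lemma 1 on the event $|\Xi|\le1/\epsilon$. For $\mu\in\mathcal Y$ and $\nu\in\mathcal N$, this gives
$$\epsilon\le8\sqrt{d(\mu,\nu)}\,e^{\pi/\epsilon}+\epsilon/\pi,$$
which proves the lower bound on $\delta$.

For the other assertions, take the Fejér kernel $J_T(x)=(1-\cos Tx)/(\pi Tx^2)$. Its Fourier transform is $(1-|t|/T)^+$. For $r$ in a compact subinterval of $(0,1)$, define
$$\mathsf m_0(dx)=rJ_T(x)e^{-x^2}dx,\qquad\mathsf m_1(dx)=(1+\cos2Tx)\,\mathsf m_0(dx),$$
$$L_k(\lambda)=\int\frac{\mathsf m_k(dx)}{\lambda e^{x/2}+\bar\lambda e^{-x/2}}.$$
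As $T\to\infty$, we have $L_0\to r$ uniformly in $\lambda$.

Shifting the contour to $|\operatorname{Im}x|=1$ bounds the Fourier transform of $e^{-x^2}/(\lambda e^{x/2}+\bar\lambda e^{-x/2})$ by $Ce^{-|t|}$, uniformly in $\lambda$. The transform of $J_T(x)\cos2Tx$ is bounded and vanishes on $[-T,T]$. Parseval's identity gives
$$|L_1-L_0|\le Ce^{-T}.\tag{8.2}$$
For large $T$, therefore, $L_k(0)$ and $L_k(1)$ are at most 1. By (2.1), each $\mathsf m_k$ comes from a spectrum $\mu_k$, whose MMSE curve is $\lambda\bar\lambda L_k$.

If $Z$ is centered Gaussian with variance 2, then
$$M_0(t)=r\,\mathbb E(1-|t+Z|/T)^+,\qquad M_1(t)=M_0(t)+\tfrac12M_0(t-2T)+\tfrac12M_0(t+2T).$$
Thus $M_1\ge M_0\ge0$. For large $T$, we also have $M_1-M_0\ge r/4$ on $|t-2T|\le T/4$. By (8.1),
$$\mathsf A(\mu_0)-\mathsf A(\mu_1)\ge cr^2/T.$$

Moreover, $\mathsf A(\mu_0)=1-r^2a_T$ with $a_T\to1$. Choose $T=c_2/\epsilon$ with $c_2$ small, and choose $r$ so that $\mathsf A(\mu_0)=\beta+2\epsilon$. Then $r\to\sqrt{1-\beta}$ as $\epsilon\to0$, and $\mathsf A(\mu_1)\le\beta-\epsilon$. Now (8.2) gives $\delta\le Ce^{-c_2/\epsilon}$.

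Finally, multiply $\mathsf m_1$ by $1-C'e^{-T}$ with $C'$ large. Its area remains below $\beta$, while its MMSE curve falls below that of $\mu_0$. Hence $\delta_+=0$. □

## 9. Conclusions

The spectrum determines what an observer who knows the likelihoods can infer. The MMSE curve determines what can be amplified through black-box access. With samples, the obstruction is the less noisy order, and the divergences that can be polarized at all thresholds are the bounded operator convex ones. With seeds, the obstruction is uniform closeness of the curves, and the divergences of polynomial cost are the sectorial ones.

The exponents in Theorem 1 do not match. For nonconvex classes, our single-polarizer bounds are quasi-polynomial, although the adaptive bound is polynomial. The converse concerns classical black-box access, and does not rule out reductions that exploit the code of the sampler.
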